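# A Short Proof of the Error Bound for Piecewise Linear Approximation in Utility Preference Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Xu (2021) bound the error made in a preference robust optimization model with moment-type conditions when the utility functions are restricted to be piecewise linear. Their proof rests on an infinite dimensional Hoffman's lemma. We give a short direct proof: move each utility function a fixed fraction of the way to a Slater point, and then interpolate. Suppose the utility functions are normalized, increasing and $L$-Lipschitz, the Slater margin is $\alpha$, and the moment functions have total variation at most $V$. On any grid of mesh $\beta$ with $VL\beta\le4\alpha$, the error in the optimal value is then at most $(1+V/\alpha)L\beta/4$, with corresponding bounds for the ambiguity set and the optimal solutions. The 2021 statement has end-point increments in place of total variations, and we show that it is false in general. For piecewise smooth moment functions of finite variation, we prove it as printed when some increment is nonzero, and also when the jumps missed by the grid are small or absent. Our counterexample lies in the remaining case.

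**keywords** Preference robust optimization; piecewise linear approximation; error bounds; Slater's condition; total variation

## 1 Introduction

A decision maker who maximizes expected utility can seldom specify the utility function exactly. Preference robust optimization (PRO) collects the utility functions that agree with the elicited information into an ambiguity set and judges each decision by the worst of them. Armbruster and Delage (2015) build such sets from comparisons of lotteries, and Hu and Mehrotra (2015) describe them by moment-type inequalities.

To handle nonconcave utility functions, Guo and Xu (2021) keep only those members of the ambiguity set which are piecewise linear on a grid. Their main result, Theorem 4.2, bounds the resulting error in the optimal value and the optimal solutions. The work appeared in journal form as Guo et al. (2024). Our references to statements and equations are to the January 2021 version, and we make no claim about the constants in the journal version.

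The difficulty is that the interpolant of a feasible utility function may be infeasible. Guo and Xu interpolate first and repair feasibility afterwards. They prove a Hoffman's lemma under a pseudo-metric, construct a piecewise linear Slater point with a smaller margin, and apply the lemma to the discretized system. They then estimate the residual of the interpolant and pass from a Hausdorff distance to the optimal values. Wu et al. (2023) follow the same route for bi-attribute utility functions. More recently, Wei et al. (2026, Proposition 5.1) sharpen the interpolation estimate. We know of no shorter proof of the error bound for the PRO model itself.

In this paper we reverse the order of the two operations. We first create as much slack as interpolation can consume, and only then interpolate. The result is feasible at once, so neither a Hoffman's lemma nor a second Slater point is needed. The ingredients are known:

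- Mixing with a Slater point goes back at least to Robinson (1975), and is how Guo and Xu prove their Hoffman's lemma.
- Mixing with a mesh-dependent weight to obtain discrete feasibility is familiar in state-constrained optimal control, see for instance Meyer (2008).
- The interpolation estimate we use is that of Wei et al. (2026).
- The use of a growth function is standard, see Römisch (2003).

Our contributions are the following.

First, for Lipschitz utility functions and moment functions of finite variation, we prove the error bound under Slater's condition in three short steps (Theorem 3.1). The only tool is integration by parts. The bound is at most a quarter of what the argument of Guo and Xu yields, and it holds below an explicit mesh size.

Second, we examine the constant printed by Guo and Xu, which is not the one their argument yields. Their theorem cannot be proved verbatim, because it fails for a step function (Example 4.1). For piecewise smooth moment functions of finite variation, we prove the printed bound except when all end-point increments vanish and the grid misses jumps whose total size exceeds the Slater margin (Corollary 4.1). The counterexample is of exactly this kind.

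Section 2 sets up the model and recalls the statement of Guo and Xu. Section 3 gives the short proof and does not depend on anything after it. Section 4 deals with the printed constant, and Section 5 concludes.

## 2 The PRO model and its piecewise linear approximation

Let $\mathscr U$ be the set of nondecreasing, piecewise continuously differentiable functions $u:[a,b]\to[0,1]$ which are Lipschitz with modulus at most $L$ and satisfy $u(a)=0$ and $u(b)=1$. This set is convex. Write $\langle\psi,u\rangle:=\int_a^b\psi\,du$, and let $\|\cdot\|_\infty$ be the supremum norm on $[a,b]$.

Take grid points $T=\{a=t_1<\cdots<t_N=b\}$ and call the intervals $[t_{i-1},t_i]$ *cells*. Put
$$
\beta_N:=\max_i\,(t_i-t_{i-1}),\qquad \epsilon_N:=L\beta_N/4 .
$$
Let $\mathscr U_N$ consist of the members of $\mathscr U$ which are affine on every cell. We write $Iz$ for the piecewise linear interpolant of a function $z$ on $T$. The slopes of $Iz$ are difference quotients of $z$, so $I$ maps $\mathscr U$ into $\mathscr U_N$.

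**Definition 2.1 (Ambiguity sets)** *For integrable functions $\psi_1,\dots,\psi_m$ on $[a,b]$ and constants $c_1,\dots,c_m$, let*
$$
\mathcal U:=\{u\in\mathscr U:\langle\psi_j,u\rangle\le c_j,\ j=1,\dots,m\},\qquad \mathcal U_N:=\mathcal U\cap\mathscr U_N .
$$

Let $x\in X$ be the decision, $\xi$ a random vector with distribution $P$ and support $\Xi$, and $f(x,\xi)$ the reward. Define
$$
v(x):=\inf_{u\in\mathcal U}\mathbb E_P[u(f(x,\xi))],\qquad v_N(x):=\inf_{u\in\mathcal U_N}\mathbb E_P[u(f(x,\xi))].
$$
The PRO model and its approximation are
$$
\text{(PRO)}\quad\vartheta:=\max_{x\in X}v(x),\qquad\qquad\text{(PRO-}N)\quad\vartheta_N:=\max_{x\in X}v_N(x),
$$
with sets of optimal solutions $X^*$ and $X_N^*$.

**Assumption 2.1** *The sets $X$ and $\Xi$ are nonempty and compact, and $f:X\times\Xi\to[a,b]$ is continuous.*

**Assumption 2.2 (Slater's condition)** *There are $u_0\in\mathscr U$ and $\alpha>0$ with $\langle\psi_j,u_0\rangle\le c_j-\alpha$ for all $j$.*

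**Assumption 2.3** *The largest total variation $V:=\max_j\operatorname{Var}_{[a,b]}(\psi_j)$ is finite.*

Assumption 2.2 is condition (4.4) of Guo and Xu, written componentwise. Assumption 2.3 is implicit in their proof, which integrates against $d\psi_j$, and Example 4.2 shows that it cannot be omitted.

We have $|v(x)-v(x')|\le L\max_{\xi\in\Xi}|f(x,\xi)-f(x',\xi)|$, and the same holds for $v_N$ when $\mathcal U_N\ne\emptyset$. Hence the maxima are attained. Put $\mathbb D(X_N^*,X^*):=\sup_{x\in X_N^*}d(x,X^*)$, and define the growth function and its generalized inverse by
$$
\Lambda(\tau):=\inf\{\vartheta-v(x):x\in X,\ d(x,X^*)\ge\tau\},\qquad
\Lambda^{-1}(\eta):=\sup\{\tau\ge0:\Lambda(\tau)\le\eta\}.
$$
Guo and Xu print $v(x)-\vartheta$ here. That sign can only enlarge $\Lambda^{-1}$, so our bounds cover their reading too.

Their Theorem 4.2 concerns grids with $\beta_N\to0$, and takes its constants from their Theorem 4.1, where the $\psi_j$ are continuously differentiable except at finitely many points. It asserts that for some $\hat\alpha\in(0,\alpha)$ and all large $N$,
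$$
|\vartheta_N-\vartheta|\le B_N,\qquad \mathbb D(X_N^*,X^*)\le\Lambda^{-1}(B_N),\tag{2.1}
$$
where
$$
B_N:=\Big(1+\frac D{\hat\alpha}\Big)L\beta_N,\qquad D:=\Big[\sum_{j=1}^m|\psi_j(b)-\psi_j(a)|^2\Big]^{1/2}.
$$
Their estimate (4.12) treats $d\psi_j$ as a measure of constant sign. Without monotonicity, their argument gives (2.1) with $B_N$ replaced by
$$
\Big(1+\frac1{\hat\alpha}\Big[\sum_{j=1}^m\operatorname{Var}_{[a,b]}(\psi_j)^2\Big]^{1/2}\Big)L\beta_N .\tag{2.2}
$$

## 3 Error bounds of the approximation

We obtain the bounds on the ambiguity set, the optimal value and the optimal solutions together.

**Theorem 3.1 (Error bounds)** *Let Assumptions 2.1–2.3 hold and suppose $V\epsilon_N\le\alpha$. Put*
$$
\eta_N:=\Big(1+\frac V\alpha\Big)\frac{L\beta_N}4 .
$$
*Then:*

*(i) for every $u\in\mathcal U$ there is $w\in\mathcal U_N$ with $\|w-u\|_\infty\le\eta_N$;*

*(ii) $0\le\vartheta_N-\vartheta\le\eta_N$;*

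*(iii) $\mathbb D(X_N^*,X^*)\le\Lambda^{-1}(\eta_N)$.*

**Proof.** *Step 1: the cost of interpolation.* Let $z\in\mathscr U$ and $\hat z:=Iz$. At a point $t=(1-\rho)t_{i-1}+\rho t_i$ with $\rho\in[0,1]$,
$$
\hat z(t)-z(t)=\rho\,[z(t_i)-z(t)]-(1-\rho)\,[z(t)-z(t_{i-1})].
$$
This is a difference of two numbers in $[0,\rho(1-\rho)L\beta_N]\subset[0,\epsilon_N]$. Moreover $\hat z-z$ is continuous and vanishes at $a$ and $b$, so $\langle\psi_j,\hat z-z\rangle=-\int_a^b(\hat z-z)\,d\psi_j$. With $\delta:=\epsilon_N$ and $\gamma:=V\epsilon_N$ we therefore have
$$
\hat z\in\mathscr U_N,\qquad\|\hat z-z\|_\infty\le\delta,\qquad\langle\psi_j,\hat z-z\rangle\le\gamma\le\alpha\quad\text{for all }j.\tag{3.1}
$$

*Step 2: mix, then interpolate.* Given $u\in\mathcal U$, set
$$
\lambda:=\gamma/\alpha\in[0,1],\qquad z:=(1-\lambda)u+\lambda u_0,\qquad w:=\hat z .
$$
By (3.1),
$$
\langle\psi_j,w\rangle\le(1-\lambda)c_j+\lambda(c_j-\alpha)+\gamma=c_j,
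$$
so $w\in\mathcal U_N$. Also $\|w-u\|_\infty\le\delta+\lambda\|u_0-u\|_\infty\le\delta+\gamma/\alpha=\eta_N$. This is (i).

*Step 3: optimize.* The inclusion $\mathcal U_N\subset\mathcal U$ and (i) give $v\le v_N\le v+\eta_N$ on $X$. Maximizing over $X$ gives (ii). For $x\in X_N^*$,
$$
\Lambda(d(x,X^*))\le\vartheta-v(x)\le\vartheta_N-v(x)=v_N(x)-v(x)\le\eta_N .
$$
Hence $d(x,X^*)\le\Lambda^{-1}(\eta_N)$, which is (iii). $\square$

**Remark 3.1** *(i) The number $\eta_N$ is at most a quarter of (2.2), for every $\hat\alpha\in(0,\alpha)$. No differentiability of the $\psi_j$ is used.*

*(ii) The proof of Guo and Xu for the optimal solutions ends with an extra factor $2$ inside $\Lambda^{-1}$. The one-sided comparison in Step 3 avoids it.*

*(iii) Part (i) bounds the Hausdorff distance between $\mathcal U$ and $\mathcal U_N$ in the Kolmogorov metric. The same $w$ serves for the Kantorovich metric $\int_a^b|w-u|\,dt$. On each cell $|Iz-z|\le z(t_i)-z(t_{i-1})$, so this distance is at most $\beta_N+(b-a)V\epsilon_N/\alpha$. We thus also obtain both parts of Theorem 4.1 of Guo and Xu, with total variations in place of increments.*

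*(iv) The proof applies unchanged to any convex subclass of $\mathscr U$ which contains $u_0$ and is preserved by $I$. The concave utility functions are an example, when $u_0$ is concave.*

## 4 The constant in the error bound

We now return to (2.1) exactly as printed. If $D>0$, it follows directly from Theorem 3.1, see Corollary 4.1. If $D=0$, it claims an error of at most $L\beta_N$ however small the Slater margin is. Whether this is true depends on the jumps of the $\psi_j$.

### 4.1 Error bound in terms of the jumps off the grid

Steps 2 and 3 use nothing about $\hat z$ except (3.1). We may therefore replace the interpolant by an approximant whose error nearly averages to zero. The next lemma provides one, and is proved in the appendix.

**Lemma 4.1** *Let $z\in\mathscr U$ and let $r<s$ be grid points. There is a nondecreasing $L$-Lipschitz function $\hat z$ on $[r,s]$, affine on each cell and equal to $z$ at $r$ and $s$, such that*
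$$
|\hat z-z|\le2\epsilon_N\ \text{ on }[r,s],\qquad\Big|\int_r^s(\hat z-z)\,dt\Big|\le2\epsilon_N\beta_N .
$$

**Theorem 4.1 (Error bound in terms of the jumps)** *Let Assumptions 2.1–2.3 hold, and let each $\psi_j$ be continuously differentiable except at finitely many points. Put*
$$
J_N:=\max_j\sum_{y\in(a,b)\setminus T}|\psi_j(y+)-\psi_j(y-)| .
$$
*Then for all sufficiently small $\beta_N$, assertions (i)–(iii) of Theorem 3.1 hold with $\eta_N$ replaced by $(3+J_N/\alpha)L\beta_N/4$.*

**Proof.** Since $V<\infty$, each $\psi_j'$ is integrable. Fix, independently of the grid, a partition $a=y_0<\cdots<y_M=b$ containing all the exceptional points, and functions $\sigma_j$ which are constant on each $(y_{k-1},y_k)$ and satisfy $\int_a^b|\psi_j'-\sigma_j|\,dt\le\alpha/4$. Let $K$ bound all the $|\sigma_j|$.

Mark each $y_k$ that lies in $T$. For each other $y_k$, mark the two ends of the cell containing it. The marked points cut $[a,b]$ into fewer than $2M$ blocks. A block with some $y_k$ in its interior is a single cell.

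Given $z\in\mathscr U$, apply Lemma 4.1 on every block. The pieces join to form a function $\hat z\in\mathscr U_N$. The error $e:=\hat z-z$ satisfies $\|e\|_\infty\le2\epsilon_N$ and vanishes at the marked points.

On a block consisting of one cell, $\hat z=Iz$, so $|e|\le\epsilon_N$ there by Step 1. On every other block, $\sigma_j$ is constant almost everywhere. In both cases the integral of $\sigma_je$ over the block is at most $2K\epsilon_N\beta_N$ in absolute value. Integration by parts now gives
$$
\begin{aligned}
\langle\psi_j,e\rangle&=-\int_a^b(\psi_j'-\sigma_j)e\,dt-\int_a^b\sigma_je\,dt-\sum_{y_k\notin T}e(y_k)\,[\psi_j(y_k+)-\psi_j(y_k-)]\\
&\le\Big(\frac\alpha2+4MK\beta_N+J_N\Big)\epsilon_N .
\end{aligned}
$$
Suppose $8MK\beta_N\le\alpha$ and $(\alpha+V)\epsilon_N\le\alpha$. As $J_N\le V$, (3.1) holds with $\delta=2\epsilon_N$ and $\gamma=(\alpha+J_N)\epsilon_N$. Steps 2 and 3 give the assertions with the bound $\delta+\gamma/\alpha=(3+J_N/\alpha)\epsilon_N$. $\square$

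### 4.2 Error bound with end-point increments

**Corollary 4.1 (The printed bound)** *Let Assumptions 2.1–2.3 hold, let $\beta_N\to0$, and let $\hat\alpha\in(0,\alpha)$. Then (2.1) holds for all large $N$ in each of the following cases.*

*(a) Every $\psi_j$ is monotone.*

*(b) $D>0$, and $\hat\alpha$ is chosen so that $\hat\alpha V\le4\alpha D$.*

*(c) Every $\psi_j$ is continuously differentiable except at finitely many points, and $J_N\le\alpha$ for all large $N$. This includes the case that there are no jumps, or that all jumps occur at grid points.*

**Proof.** In case (a), $V\le D$. So $\hat\alpha V\le4\alpha D$ in both (a) and (b), and this inequality gives $\eta_N\le B_N$. In case (c), $(3+J_N/\alpha)\epsilon_N\le L\beta_N\le B_N$. Since $\Lambda^{-1}$ is nondecreasing, Theorems 3.1 and 4.1 give (2.1). $\square$

For piecewise smooth moment functions of finite variation, the only case left is that $D=0$ and $J_N>\alpha$ for infinitely many $N$. There the printed bound can fail.

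**Example 4.1** Let $[a,b]=[0,5]$, $L=1/2$, $m=1$ and $0<\kappa\le1$. Take $X$ to be a singleton and $f\equiv2$, so that the objective is $u(2)$. Let $c_1=-1/2$ and define $\psi_1$ by

| $t$ | $[0,1)$ | $[1,2)$ | $[2,3)$ | $[3,4)$ | $[4,5]$ |
|---|---|---|---|---|---|
| $\psi_1(t)$ | $1$ | $-\kappa$ | $0$ | $-1$ | $1$ |

Then $D=0$ and $V=4+2\kappa$. The moment condition can be rearranged as
$$
\kappa\,u(2)\ \ge\ (1+\kappa)u(1)+\int_3^4\Big(\frac12-u'\Big)dt+\int_4^5u'\,dt,\tag{4.1}
$$
where $u(1)$ and both integrands are nonnegative.

The utility function with slope $1/2$ on $[2,4]$ and slope $0$ elsewhere satisfies (4.1), so $\vartheta=0$. The one with slope $1/2$ on $[1,2]\cup[3,4]$ and slope $0$ elsewhere is a Slater point with $\alpha=\kappa/2$.

Take a uniform grid with $N-1$ cells, where $N-1$ is not divisible by $5$; the dyadic grids will do. The fractional part of $4/\beta_N=4(N-1)/5$ lies in $[1/5,4/5]$, so the interval $[4-\beta_N/5,\,4+\beta_N/5]$ is contained in one cell. If $u\in\mathcal U_N$ has slope $\ell$ on that cell, then (4.1) gives
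$$
\kappa\,u(2)\ge\frac{\beta_N}5\Big(\frac12-\ell\Big)+\frac{\beta_N}5\,\ell=\frac{L\beta_N}5 .
$$
Consequently
$$
\vartheta_N-\vartheta\ge\frac{L\beta_N}{5\kappa}.
$$
For $\kappa=1/10$ the error is at least $2L\beta_N$ on all these grids, whereas $B_N=L\beta_N$ for every $\hat\alpha$. Thus (2.1) is false.

Here $\eta_N=(5+8/\kappa)L\beta_N/4$, so the error is at least $\eta_N/17$ for every $\kappa\in(0,1]$. The order $VL\beta_N/\alpha$ in Theorem 3.1 therefore cannot be improved in general.

**Example 4.2** In Example 4.1, redefine $\psi_1$ to be $2$ on $[0,1)$ and $\operatorname{sgn}(t-4)|t-4|^{-1/2}$ on $[3,5]$, with $\psi_1(4)=0$. Set $c_1=-1$. Then $\psi_1$ is integrable and continuously differentiable except at finitely many points, with $D=1$ and $V=\infty$.

The moment condition is (4.1) with $2+\kappa$ in place of $1+\kappa$ and with both integrands multiplied by $|t-4|^{-1/2}$. The same two utility functions show that $\vartheta=0$ and that Slater's condition holds. On the same grids, every $u\in\mathcal U_N$ satisfies
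$$
\kappa\,u(2)\ge\frac12\int_0^{\beta_N/5}t^{-1/2}\,dt=\sqrt{\beta_N/5}.
$$
So no bound of order $\beta_N$ holds, and Assumption 2.3 cannot be dropped.

## 5 Conclusion

For Lipschitz utility functions and moment functions of finite variation, the error bound under Slater's condition comes from one explicit function, the interpolant of $(1-\lambda)u+\lambda u_0$ with $\lambda=VL\beta_N/(4\alpha)$. It is feasible by a one-line computation, and it controls the ambiguity set, the optimal value and the optimal solutions at once.

The bound with end-point increments is false in general, but holds in the cases of Corollary 4.1. For piecewise smooth moment functions of finite variation, Theorem 4.1 also has a practical consequence. If every jump is made a grid point, then on sufficiently fine grids the error in the optimal value is at most $3L\beta_N/4$. The Slater margin then affects only how fine the grid must be.

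## Appendix A: Proofs

**Proof of Lemma 4.1.** For $t\in[r,s]$, define
$$
\begin{aligned}
z^+(t)&:=\min\{z(r)+L(t-r),\ z(t)+\epsilon_N,\ z(s)\},\\
z^-(t)&:=\max\{z(r),\ z(t)-\epsilon_N,\ z(s)-L(s-t)\}.
\end{aligned}
$$
Both functions are nondecreasing and $L$-Lipschitz. They agree with $z$ at $r$ and $s$, and satisfy
$$
z-\epsilon_N\le z^-\le z\le z^+\le z+\epsilon_N .
$$
Step 1 of the proof of Theorem 3.1 gives $|Iz-z|\le\epsilon_N$, and hence $|Iz^\pm-z|\le2\epsilon_N$. So every convex combination of $Iz^-$ and $Iz^+$ has all the required properties, except possibly the bound on the integral. Put $A^\pm:=\int_r^s(Iz^\pm-z)\,dt$, so that $A^-\le A^+$.

In the minimum defining $z^+$, an earlier entry minus a later one is nondecreasing in $t$. Thus the first entry is minimal on an interval $[r,p]$, and the third on an interval $[q,s]$. If $p<q$, the second is minimal on $[p,q]$.

On a cell containing neither $p$ nor $q$ in its interior, $z^+$ is therefore either affine or equal to $z+\epsilon_N$. In the first case $Iz^+=z^+\ge z$, and in the second $Iz^+=Iz+\epsilon_N\ge z$. At most two cells remain, and on them $Iz^+\ge Iz\ge z-\epsilon_N$. It follows that $A^+\ge-2\epsilon_N\beta_N$. The same argument applied to $t\mapsto-z(r+s-t)$ on the reflected grid gives $A^-\le2\epsilon_N\beta_N$.

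Hence the interval $[A^-,A^+]$ meets $[-2\epsilon_N\beta_N,\,2\epsilon_N\beta_N]$. Take $\hat z$ to be a convex combination of $Iz^-$ and $Iz^+$ for which $\int_r^s(\hat z-z)\,dt$ lies in the intersection. $\square$
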